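\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\NN{\mathbb{N}}
\def\strings{\{0,1\}^*}
\def\seqs{\{0,1\}^{\infty}}
\def\Pr{\mbox{\rm\bf Pr}}
\def\rs{\mathord{\upharpoonright}}
\def\ttleq{\leq_{tt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proofof}[1]{\begin{trivlist}\item[]\hspace{\parindent}%
{\em #1.}}{$\bullet$\end{trivlist}}
\newenvironment{proof}{\begin{proofof}{Proof}}{\end{proofof}}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\title{Seven Place Selections Reproduce Any Recursive
Measure-Preserving Automorphism on a Random Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kolmogorov-Loveland place selection reads the bits of a sequence in
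an adaptive order and decides whether to keep each bit before seeing
it. We study what such rules can do when applied one after another.
Let $h$ be a Turing functional which is defined almost everywhere,
preserves the coin-tossing measure, and is one-to-one on a set of
measure one. We show that for every algorithmically random $A$, the
sequence $h(A)$ is obtained from $A$ by seven successive total, bounded
selections. The rules depend on $A$, but one choice serves all
sequences outside a set of arbitrarily small measure. For total rules
this gives a converse to Kautz's theorem on the independence of
selected and nonselected bits. For the fair coin we also show that, up
to changes on a set of density zero, the sequences obtained from an
algorithmically random $A$ by finitely many total selections are
exactly the sequences of effective dimension one that are truth-table
reducible to $A$.
\end{abstract}

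\section{Introduction}

Passing to a subsequence seems to be about the least one can do to a
sequence. The bits that come out were all there to begin with, and if
each is chosen before it is seen, there appears to be no way to
influence their values. Von Mises \cite{vonMises} founded his theory of
probability on this operation. He regarded a binary sequence as random
if
\begin{enumerate}
\item the frequency of ones in its initial segments converges, and
\item the limit is the same in every subsequence chosen without
knowledge of the bits being chosen.
\end{enumerate}
Church \cite{Church} required the choices to be made recursively, from
left to right. Kolmogorov \cite{Kolmogorov} and Loveland
\cite{Loveland} allowed the positions to be visited in any order that
can be computed from the bits already seen.

Kautz \cite{Kautz} studied the effect of a Kolmogorov-Loveland rule on
a sequence $A$ which is algorithmically random in the sense of
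Martin-L\"of \cite{MartinLof}. The selected subsequence is again
random. His main theorem is that if the rule is {\em bounded\/}, then
the selected and the nonselected bits are also independent, in that
each is random relative to the other. Behind these facts are two
properties of the rule as a map: it preserves measure, and a bounded
rule loses no information if the nonselected bits are kept.

Many recursive maps have these two properties without looking like
selections at all. One can complement every bit, for instance, or
replace the first bit of every pair by the sum of the pair modulo two.
Schnorr \cite{Schnorr} already considered measure-preserving maps as a
more general substitute for place selections, and the added generality
is real. Petrovi\'c \cite{Petrovic} found two recursive gamblers,
betting on arbitrary halvings of clopen sets, who between them defeat
every nonrandom sequence. Liu and Meng \cite{LiuMeng} have recently
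found a nonrandom sequence that resists all recursive gamblers who bet
on bits in a Kolmogorov-Loveland order.

Since a selected subsequence is random, however, one may select from
it again. Nothing is gained by doing so with Church's rules, but Merkle
\cite{Merkle} showed that Kolmogorov-Loveland rules are not closed
under composition. His is the closest earlier result we know of, and
we are not aware of any description of the compositions themselves.
(Iterated selection along fixed r.e.\ sets is studied in \cite{MSTWY}.)
Two questions therefore suggest themselves. Which ways of dividing a
random sequence into independent parts can be achieved by repeated
selection? And which sequences can be reached by repeated selection at
all?

Our main result, Theorem \ref{main_thm}, is that selection can imitate
every {\em recursive automorphism\/}, by which we mean a
measure-preserving Turing functional that is defined and one-to-one
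almost everywhere. For each $\epsilon>0$, such a map agrees outside a
set of measure $\epsilon$ with a composition of seven bounded rules,
each of which merely changes the order of the bits. This holds for a
coin with any recursive bias strictly between $0$ and $1$. It follows
that the sequences obtained from a random $A$ by such rules are exactly
its images under recursive automorphisms, and that no more than seven
rules are ever needed. Thus, for the fair coin, the bitwise complement
of a random sequence can be selected from it in seven steps, and so can
the sum modulo two of its even and odd halves. Corollary
\ref{split_cor} answers the first question for {\em total\/} bounded
rules, where total means that infinitely many bits are selected from
every input.

Theorem \ref{tt_thm} answers the second question for total rules and
the fair coin, up to changes on a set of density zero. A sequence
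obtained from a random $A$ must be truth-table reducible to $A$ and
must have effective dimension one. Up to such changes these two
conditions are also sufficient, and again seven bounded rules are
enough.

Several familiar ideas enter the proof of the main theorem. Exchanging
some bits under the control of others is the basic operation of
Fredkin and Toffoli's conservative logic \cite{FT}. Routing in three
stages goes back to Clos \cite{Clos}, and the use of memory which is
already full of data is the theme of catalytic computation
\cite{BCKLS}. In our setting there is no memory apart from the sequence
itself, and every part of it must end up with a prescribed value after
a fixed number of stages. We arrange this by a back-and-forth argument.

\section{Preliminaries}

For background we refer to Downey and Hirschfeldt \cite{DH}. The bits
of $X\in\seqs$ are $X[0],X[1],\ldots$, and $X\rs n$ is the string
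$X[0..n-1]$. The same notation applies to strings. The sequence
$X\oplus Y$ has $X$ in its even positions and $Y$ in its odd positions.
For $f:\NN\rightarrow\NN$ we write $X\circ f$ for the sequence whose
$n$th bit is $X[f(n)]$. If $f$ lists an infinite set $Z$ in increasing
order, this sequence is also written $X/Z$. For a real $x$ let
$x^+=\max(x,0)$.

Fix a recursive real $p$ with $0<p<1$. Let $\Pr$ be the measure on
$\seqs$, or on $\{0,1\}^n$, under which the bits are independent and
each is $1$ with probability $p$. A {\em Martin-L\"of test\/} is a
uniform sequence of $\Sigma^0_1$-classes ${\cal U}_r$ with
$\Pr({\cal U}_r)\leq 2^{-r}$. It is a {\em Schnorr test\/} if the reals
$\Pr({\cal U}_r)$ are also uniformly recursive. A sequence is {\em
algorithmically random\/} if it lies outside $\bigcap_r{\cal U}_r$ for
every Martin-L\"of test, and {\em Schnorr random\/} if it does so for
every Schnorr test. The first property implies the second. A Schnorr
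random sequence belongs to no $\Pi^0_1$-class of measure zero. By
Solovay's criterion, an algorithmically random sequence belongs to only
finitely many members of any uniform sequence of $\Sigma^0_1$-classes
whose measures have a finite sum.

We write $B\ttleq A$ if $B=\Phi(A)$ for a Turing functional $\Phi$ that
is total on every oracle. The {\em effective dimension\/} of $B$ is
$\liminf_n K(B\rs n)/n$, where $K$ is prefix-free complexity. For
$p=\frac12$, algorithmically random sequences have dimension one. We
write $B\approx C$ if $B\rs n$ and $C\rs n$ differ in $o(n)$ places.
Those places can be described in $o(n)$ bits, so $B$ and $C$ then have
the same dimension.

Three standard facts will be needed in Section \ref{sect_tt}.
\begin{enumerate}
\item (Azuma's inequality \cite{McDiarmid}.) A sum of $N$ martingale
differences, each at most $1$ in absolute value, exceeds $t$ in
absolute value with probability at most $2e^{-t^2/2N}$.
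\item (Concentration.) Let $p=\frac12$. If $S,T\subseteq\{0,1\}^{\ell}$
are nonempty sets at Hamming distance at least $t$, then
\begin{equation}\label{conc}
\Pr(S)\,\Pr(T)\leq e^{-t^2/\ell}.
\end{equation}
This follows by applying the bounded differences inequality
\cite{McDiarmid}, in both directions, to the distance from $S$.
\item (Hall's theorem with a defect \cite{LP}.) If every set of $j$
left vertices of a finite bipartite graph has at least $j-d$
neighbors, then some matching covers all but at most $d$ left vertices.
\end{enumerate}

\section{Place Selections and Shuffles}

We begin with the rules themselves. The notion of boundedness is that
of \cite[Definition 4.1]{Kautz}.

\begin{definition}\rm
A {\em (Kolmogorov-Loveland) place selection\/} $R$ is given by partial
recursive functions $F:\strings\rightarrow\NN$ and
$G:\strings\rightarrow\{0,1\}$. Its run on $X$ starts with the empty
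history $\xi_0$ and continues by $\xi_{j+1}=\xi_jX[F(\xi_j)]$. The run
stops if $F$ or $G$ diverges or if a position is repeated. The output
$R(X)$ consists of the bits $X[F(\xi_j)]$ with $G(\xi_j)=1$, in the
order read. The other bits of $X$, in their original order, form
$N_R(X)$. The rule $R$ is
\begin{enumerate}
\item {\em total\/} if $R(X)$ is infinite for every $X$;
\item {\em bounded\/} if there is a partial recursive
$H:\strings\rightarrow\NN$, nondecreasing under extension and unbounded
along every infinite run, such that $G(\xi)=1$ exactly when
$F(\xi)\geq H(\xi)$;
\item a {\em rearrangement\/} if, on every input, it reads and selects
every position.
\end{enumerate}
\end{definition}

\begin{lemma}\label{basic_lm}
A total place selection is a total Turing functional which preserves
$\Pr$. A rearrangement is total and bounded, and is a bijection of
$\seqs$. If $f$ is a recursive injection with recursive range, then
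$X\mapsto X\circ f$ is a total bounded place selection.
\end{lemma}

\begin{proof}
Each step reads a new position, so given the history the bit read is
$1$ with probability $p$. Whether this bit is selected is decided by
the history. Hence each selected bit is $1$ with probability $p$ given
the earlier ones. For a rearrangement the output is the history itself.
Every sequence occurs as a history, and the history determines the
input. A suitable $H(\xi)$ is the least position not yet read. For
$X\mapsto X\circ f$ take the least unread position in the range of $f$.
\end{proof}

A rearrangement must put out the bits in the order in which it reads
them. It will be easier to work with maps that leave the controlling
bits where they are.

\begin{definition}\rm
A {\em shuffle\/} is specified by the following data, given recursively
in $i$:
\begin{enumerate}
\item a partition of $\NN$ into consecutive finite intervals
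$J_0,J_1,\ldots$;
\item a partition of each $J_i$ into a {\em control set\/} $J_i^0$ and
a {\em target set\/} $J_i^1$;
\item for each assignment of bits to
$J_0\cup\cdots\cup J_{i-1}\cup J_i^0$, a permutation of $J_i^1$.
\end{enumerate}
On input $X$ the shuffle leaves the control bits in place, and moves
the bits in each $J_i^1$ by the permutation that (iii) assigns to $X$.
A {\em shuffle of length $m$\/} is defined in the same way from a
partition of $[0,m)$, and acts on $\{0,1\}^m$.
\end{definition}

By induction on $i$, the input and the output on
$J_0\cup\cdots\cup J_{i-1}\cup J_i^0$ determine each other. So a
shuffle is a bijection, and its inverse is a shuffle with the same
control and target sets. A shuffle keeps the number of ones in each
$J_i$, and therefore preserves $\Pr$.

\begin{lemma}\label{shuffle_lm}
Given shuffles $S_1,\ldots,S_t$, one can effectively find
rearrangements $R_1,\ldots,R_{t+1}$ such that
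$S_t\cdots S_1=R_{t+1}\cdots R_1$. The last one has the form
$X\mapsto X\circ f$ for a recursive permutation $f$.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the permutation of $\NN$ that lists the sets
$J_0^0,J_0^1,J_1^0,J_1^1,\ldots$ of $S_j$ one after another, each in
increasing order. The map $X\mapsto S_j(X)\circ\pi_j$ is a
rearrangement. Indeed, having read the earlier intervals and $J_i^0$, a
rule knows the permutation of $J_i^1$, and can read those positions in
the required order. The map remains a rearrangement if its input
positions are renamed by a fixed recursive permutation. Let $\pi_0$ be
the identity, and put
\[
R_j(X)=S_j(X\circ\pi_{j-1}^{-1})\circ\pi_j\quad(1\leq j\leq t),\qquad
R_{t+1}(X)=X\circ\pi_t^{-1}.
\]
Then $R_j\cdots R_1(X)=(S_j\cdots S_1(X))\circ\pi_j$ for $j\leq t$, and
the lemma follows.
\end{proof}

We next show how three shuffles can replace a word $x$ by a prescribed
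word $\psi(x)$. Picture many rows of cards, the top row spelling $x$
and the others dealt at random. A second collection of cards serves as
a pointer to one of the rows. The first shuffle looks at the pointer
and exchanges the top row with the row indicated. The second looks at
all the rows, without knowing which of them is $x$. It pairs each row
$y$ with a row that happens to spell $\psi(y)$, and moves the pointer
cards, unseen, so that a pointer to any row becomes a pointer to its
partner. The third looks at the pointer again and brings the indicated
row to the top.

This can work only if enough rows spell each of the desired words. For
a partial function $\psi$ from $\{0,1\}^n$ to $\{0,1\}^k$, given as a
finite table, we measure the shortage by
\[
\Delta(\psi)=\sum_{w\in\{0,1\}^k}
\bigl(\Pr(\psi^{-1}(w))-\Pr(w)\bigr)^+ .
\]

\begin{lemma}\label{pointer_lm}
Given $1\leq k\leq n$ and a rational $\delta>0$, one can compute
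$\ell>n$ and a partition of $[0,\ell)$ into sets $D$ and $P$ with the
following property. For every partial function $\psi$ from $\{0,1\}^n$
to $\{0,1\}^k$, one can compute three shuffles of length $\ell$, each
having the single interval $[0,\ell)$, with control sets $P$, $D$ and
$P$ respectively, whose composition $g$ satisfies
\[
\Pr\{x:\psi(x\rs n)\mbox{ is defined and }g(x)\rs k\neq\psi(x\rs n)\}
\leq\Delta(\psi)+\delta .
\]
\end{lemma}

\begin{proof}
Let $\theta=p^2+(1-p)^2<1$. Choose $L$ with $2^k/\sqrt L\leq\delta/2$,
and then $s\geq1$ with $L^2\theta^s<\delta/2$. Put $\ell=Ln+Ls$. Let
$D$ consist of the first $Ln$ positions, viewed as {\em data rows\/}
$0,\ldots,L-1$ of length $n$. Let $P$ consist of the rest, viewed as
{\em pointer rows\/} $0,\ldots,L-1$ of length $s$. The {\em value\/} of
the pointer is the index of the lexicographically greatest pointer row,
the least such index in case of a tie.

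The first and third shuffles both exchange data row $0$ with the data
row whose index is the current value of the pointer. The second
shuffle, on seeing data rows $y_0,\ldots,y_{L-1}$, proceeds as follows.
Let
\[
N_w=\#\{a:\psi(y_a)=w\},\qquad M_w=\#\{b:y_b\rs k=w\}.
\]
For each $w$, pair $\min(N_w,M_w)$ indices $a$ of the first kind with
distinct indices $b=\rho(a)$ of the second kind. These pairings
together form a partial injection. Extend it to a permutation $\rho$ of
$\{0,\ldots,L-1\}$, and move each pointer row $a$ to place $\rho(a)$.

Now let $x$ be distributed according to $\Pr$. Let $a$ be the initial
value of the pointer and let $y_0,\ldots,y_{L-1}$ be the data rows
after the first shuffle, so that $y_a=x\rs n$. If the pointer rows are
distinct, then after the second shuffle the pointer has value
$\rho(a)$, and $g(x)$ begins with $y_{\rho(a)}$. So the event in the
lemma can occur only if two pointer rows coincide, or if $a$ is one of
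the $\sum_w(N_w-M_w)^+$ indices at which $\psi$ is defined but which
were left unpaired.

Two pointer rows coincide with probability at most $L^2\theta^s$. The
first shuffle preserves $\Pr$ and does not move the pointer rows, so
the $y_b$ are independent of one another and of the pointer rows, and
each has distribution $\Pr$. Given that the pointer rows are distinct,
$a$ is uniformly distributed, by symmetry, and independent of the
$y_b$. The counts $N_w$ and $M_w$ are binomial, with means
$L\Pr(\psi^{-1}(w))$ and $L\Pr(w)$ and standard deviations at most
$\sqrt L/2$. Hence the expected value of $\sum_w(N_w-M_w)^+$ is at most
$L\Delta(\psi)+2^k\sqrt L$. The probability in question is therefore at
most
\[
L^2\theta^s+\Delta(\psi)+2^k/\sqrt L\leq\Delta(\psi)+\delta .
\]
\end{proof}

\section{Automorphisms and place selections}

\begin{definition}\rm
A {\em recursive automorphism\/} is a Turing functional $h$ such that
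$h(X)$ is total for almost every $X$, $h$ preserves $\Pr$, and $h$ is
one-to-one on some Borel set of measure one.
\end{definition}

By Lemma \ref{basic_lm}, any composition of rearrangements is a
recursive automorphism. The main theorem says that, apart from a set of
small measure, there are no others.

\begin{theorem}\label{main_thm}
Let $h$ be a recursive automorphism. From a rational $\epsilon>0$ one
can effectively find rearrangements $R_1,\ldots,R_7$ such that
\[
\Pr\{X:R_7\cdots R_1(X)\neq h(X)\}\leq\epsilon .
\]
The measure on the left is a recursive real, uniformly in $\epsilon$.
The rule $R_7$ has the form $X\mapsto X\circ f$ for a recursive
permutation $f$.
\end{theorem}

We defer the proof in order to draw the consequences for individual
sequences.

\begin{theorem}\label{point_thm}
Let $A$ be algorithmically random, or merely Schnorr random. The
following are equivalent for $B\in\seqs$.
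\begin{enumerate}
\item $B=h(A)$ for some recursive automorphism $h$.
\item $B$ is obtained from $A$ by seven successive rearrangements, the
last of the form $X\mapsto X\circ f$.
\item $B$ is obtained from $A$ by finitely many successive
rearrangements.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the implication from (i) to (ii) needs an argument. Let $\Psi_r$
be the composition given by Theorem \ref{main_thm} for
$\epsilon=2^{-r}$. Let ${\cal U}_r$ consist of those $X$ for which some
bit of $h(X)$ converges and differs from the same bit of $\Psi_r(X)$.
The classes ${\cal U}_r$ form a Schnorr test, so $A\notin{\cal U}_r$
for some $r$. Then $\Psi_r(A)=B$.
\end{proof}

Note that $h(A)$ is total for every such $A$ and $h$, since the oracles
on which a given bit diverges form a $\Pi^0_1$-class of measure zero.
Note also that if $Z$ is an infinite recursive set, then $h(A)/Z$ is
obtained by seven total bounded selections: by Lemma \ref{basic_lm},
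the passage to $Z$ can be absorbed into the last rule. For $p=\frac12$
this applies to the examples of the introduction.

When $A$ is algorithmically random and $h(A)=B\oplus N$, the parts $B$
and $N$ are independent by van Lambalgen's theorem \cite{vL}. The next
result shows that, for total rules leaving infinitely many bits almost
surely, this is the source of the independence in
\cite[Theorem 4.5]{Kautz}. Conversely, every division of $A$ that
arises in this way comes from bounded selections.

\begin{corollary}\label{split_cor}
Let $A$ be Schnorr random. The following are equivalent for
$B,N\in\seqs$.
\begin{enumerate}
\item $B\oplus N=h(A)$ for some recursive automorphism $h$.
\item $B=R(A^*)$ and $N=N_R(A^*)$, where $A^*$ is obtained from $A$ by
finitely many rearrangements, and $R$ is a total bounded place
selection such that $N_R(X)$ is infinite for almost every $X$.
\end{enumerate}
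\end{corollary}

\begin{proof}
Given (i), take $A^*=B\oplus N$ by Theorem \ref{point_thm}, and let $R$
select the even positions.

For the converse it suffices to show that $h_R(X)=R(X)\oplus N_R(X)$ is
a recursive automorphism. Simulate $R$, but before each of its steps
read all unread positions below $H(\xi)$, in increasing order. None of
these can ever be selected by $R$, and every nonselected position is
read in this way. Selecting everything that is read, we obtain a
rearrangement $R'$. Its output interleaves $R(X)$ and $N_R(X)$
according to a schedule in which the source of each bit is computed
from the preceding bits. Thus $h_R(X)$ is computable from $X$, and
determines $X$, whenever $N_R(X)$ is infinite.

Now interleave two independent sequences $U,V$, each with distribution
$\Pr$, by the same schedule. Every step uses a fresh bit, so the result
has distribution $\Pr$. It is $R'(X)$ for a unique $X$, which also has
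distribution $\Pr$. Almost surely, then, both $U$ and $V$ are used up
and $h_R(X)=U\oplus V$. Hence $h_R$ preserves $\Pr$.
\end{proof}

Two limitations on Theorem \ref{main_thm} are easy to see when
$p=\frac12$. First, $\epsilon$ cannot be zero. A composition of total
rules is continuous and fixes the sequence of all zeros, so it cannot
equal complementation almost everywhere. Second, two rearrangements are
not enough. The first bit of $R_2R_1(X)$ is the bit read by $R_1$ at
some fixed step. Given the history at that step, this bit either is
$X[0]$ or is a fair bit independent of $X[0]$. So $R_2R_1$ agrees with
complementation with probability at most $\frac12$.

We turn to the proof of the theorem. Lemma \ref{pointer_lm} sets a few
bits correctly at the price of disturbing many later ones. Correcting
those disturbs still more, and it might seem that infinitely many
shuffles are needed. Instead we work from both ends. Three shuffles are
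applied to $X$ and three to $h(X)$, and the two sides take turns:
whatever one side has produced so far, disturbed bits included, becomes
the word that the other side must write.

\begin{proofof}{Proof of Theorem \ref{main_thm}}
Let $X$ have distribution $\Pr$ and let $Y=h(X)$, which has the same
distribution. The probabilities $\Pr[X\rs a=\sigma,\ Y\rs b=\tau]$ are
uniformly recursive reals, since they can be approximated from below
and, for fixed $a$ and $b$, their sum is $1$. By the Lusin-Souslin
theorem \cite[15.2]{Kechris}, a one-to-one Borel map has a Borel
inverse. So each of $X$ and $Y$ is almost surely a Borel function of
the other. Borel sets can be approximated in measure by clopen sets,
and we obtain the following, where $(U,V)$ is either $(X,Y)$ or
$(Y,X)$.
\begin{quote}
$(*)$ For every $m$, every map $g:\{0,1\}^m\rightarrow\{0,1\}^m$ and
every rational $\delta>0$, there are $n\geq m$ and
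$\varphi:\{0,1\}^n\rightarrow\{0,1\}^m$ with
$\Pr[\varphi(V\rs n)\neq g(U\rs m)]<\delta$.
\end{quote}
Since the probability is a recursive real, $n$ and $\varphi$ can be
found by search.

By a {\em triple of length $m$\/} we mean three shuffles of length $m$
with the same intervals. Their composition, the {\em product\/} of the
triple, is a permutation of $\{0,1\}^m$ which preserves $\Pr$. One turn
of the construction is described by the following claim, whose proof we
give last.

\begin{claim}\label{step_claim}
Let $(U,V)$ be $(X,Y)$ or $(Y,X)$. Let $g$ and $g'$ be the products of
triples of lengths $m>m'$, and put
\[
\eta=\Pr[\,g(U\rs m)\rs m'\neq g'(V\rs m')\,].
\]
Given a rational $\delta>0$, one can effectively extend the second
triple by one interval to a triple of length $m''>m$ whose product
$g''$ satisfies
\[
\Pr[\,g''(V\rs m'')\rs m\neq g(U\rs m)\,]\leq\eta+3\delta .
\]
\end{claim}

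Start with the empty triple, of length $m_0=0$, for $Y$, and a triple
of identity maps, of length $m_1=1$, for $X$. At turn $j=0,1,\ldots$
apply the claim with $\delta_j=\epsilon2^{-j-3}$ to extend the shorter
triple from length $m_j$ to a length $m_{j+2}>m_{j+1}$. Each side is
extended infinitely often, and the construction is effective. It
therefore defines three shuffles for $X$, with composition $\Gamma$,
and three for $Y$, with composition $\Gamma'$. Extending a triple does
not change its action on the positions it already covers. So the
numbers
\[
\eta_j=\Pr[\,\Gamma(X)\rs m_j\neq\Gamma'(Y)\rs m_j\,]
\]
satisfy $\eta_0=0$ and $\eta_j\leq\eta_{j+1}\leq\eta_j+3\delta_j$. They
are uniformly recursive reals. Their limit is
$\Pr[\Gamma(X)\neq\Gamma'(Y)]$, which is thus recursive, uniformly in
$\epsilon$, and at most $\epsilon$.

Finally, $\Gamma(X)=\Gamma'(Y)$ holds exactly when
$h(X)=(\Gamma')^{-1}\Gamma(X)$. The inverse of a shuffle is a shuffle,
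so $(\Gamma')^{-1}\Gamma$ is a composition of six shuffles. Lemma
\ref{shuffle_lm} converts it into seven rearrangements of the required
form.
\end{proofof}

\begin{proofof}{Proof of Claim \ref{step_claim}}
Let $W=g(U\rs m)$, which has distribution $\Pr$ on $\{0,1\}^m$. By
$(*)$, find $n\geq m$ and $\varphi$ with
$\Pr[\varphi(V\rs n)\neq W]<\delta$. For each $u\in\{0,1\}^{m'}$ define
a partial function $\psi_u$ from $\{0,1\}^{n-m'}$ to $\{0,1\}^{m-m'}$
by
\[
\psi_u(v)=w\quad\Longleftrightarrow\quad\varphi(uv)=g'(u)\,w .
\]
Thus $\psi_u(v)$ is undefined when $\varphi(uv)$ does not extend
$g'(u)$.

We first check that the shortage is small on average. We have
$\Pr(u)\Pr(w)=\Pr(g'(u)w)$, and $(u,w)\mapsto g'(u)w$ is a bijection
onto $\{0,1\}^m$. Hence
\begin{align}
\sum_u\Pr(u)\Delta(\psi_u)
&=\sum_{u,w}\bigl(\Pr[V\rs m'=u,\ \varphi(V\rs n)=g'(u)w]
   -\Pr(g'(u)w)\bigr)^+\nonumber\\
&\leq\sum_{z\in\{0,1\}^m}
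   \bigl(\Pr[\varphi(V\rs n)=z]-\Pr[W=z]\bigr)^+\nonumber\\
&\leq\Pr[\varphi(V\rs n)\neq W]<\delta .\label{shortage}
\end{align}

Apply Lemma \ref{pointer_lm} with lengths $m-m'\leq n-m'$ and the given
$\delta$. The resulting $\ell$, $D$ and $P$ do not depend on $u$. Put
$m''=m'+\ell$, so that $m''>n\geq m$, and add the interval $[m',m'')$
to the second triple. On this interval use the three shuffles that the
lemma provides for $\psi_u$, translated by $m'$, where $u$ is the
initial segment of length $m'$ of the input to the {\em first\/}
shuffle. The second and third shuffles can use $u$ as well, because
their own inputs on $[0,m')$ are images of $u$ under known
permutations. So we again have a triple.

Write $V\rs n=uv$ with $|u|=m'$, and consider three events:
\begin{description}
\item (a) $W\rs m'\neq g'(u)$;
\item (b) $\varphi(uv)\neq W$;
\item (c) $\psi_u(v)$ is defined, but $g''(V\rs m'')$ does not carry it
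in the positions $[m',m)$.
\end{description}
These have probabilities at most $\eta$, $\delta$ and $2\delta$
respectively. For (c) we use Lemma \ref{pointer_lm} and
(\ref{shortage}), together with the fact that the bits of $V$ in
$[m',m'')$ are independent of $u$. If neither (a) nor (b) occurs, then
$\varphi(uv)=W$ extends $g'(u)$, so $\psi_u(v)$ is defined and
$W=g'(u)\psi_u(v)$. If (c) does not occur either, this string is
$g''(V\rs m'')\rs m$.
\end{proofof}

Effectiveness played no part in the estimates. The same proof shows
that an arbitrary automorphism of the measure space $(\seqs,\Pr)$
agrees, outside a set of measure at most $\epsilon$, with a composition
of seven rearrangements whose functions $F$ need not be recursive.

\section{Truth-table reductions and place selections}
\label{sect_tt}

From now on $p=\frac12$. We drop the assumptions that the map to be
imitated is one-to-one and preserves measure, and ask which sequences
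can be selected from a random $A$ by total rules of any kind.

\begin{theorem}\label{tt_thm}
Let $A$ be algorithmically random. The following are equivalent for
$B\in\seqs$.
\begin{enumerate}
\item $B\approx B'$ for some $B'$ obtained from $A$ by finitely many
successive total place selections.
\item $B\approx B'$ for some $B'$ obtained from $A$ by seven successive
total bounded place selections.
\item $B$ has effective dimension one, and $B\approx C$ for some
$C\ttleq A$.
\end{enumerate}
\end{theorem}

The relation $\approx$ cannot be replaced by agreement in all but
finitely many places, even for the random sequence $0A$. Suppose a
composition $\Psi$ of total rules produces a finite variant of $0A$.
Then $A=\sigma A_1$ and $\Psi(A)=\tau A_1$ for some strings with
$|\tau|=|\sigma|+1$. Let ${\cal C}$ be the $\Pi^0_1$-class of all
$\sigma X$ such that $\Psi(\sigma X)=\tau X$. Since $\Psi$ preserves
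measure, $\Pr({\cal C})\leq\Pr(\Psi({\cal C}))=\Pr({\cal C})/2$. So
${\cal C}$ has measure zero and cannot contain $A$.

The proof of the theorem uses two lemmas. Greenberg, Miller, Shen and
Westrick \cite{GMSW} showed that every sequence of dimension one
differs from a random sequence on a set of density zero. The first
lemma keeps the random sequence truth-table reducible to $A$. Its
bit-by-bit coupling follows the method of Marton \cite{Marton}.

\begin{lemma}\label{dim_lm}
Let $A$ be algorithmically random and let $C\ttleq A$ have effective
dimension one. Then $C\approx C'$ for some algorithmically random
$C'\ttleq A$.
\end{lemma}

\begin{proof}
Let $C=\Phi(A)$ with $\Phi$ total. Fix a nondecreasing recursive $u$
such that $X\rs u(n)$ determines $\Phi(X)\rs(n+1)$. We will remove the
bias from each bit of $\Phi(X)$, using as coins some bits of $X$ which
$\Phi$ will not reach for a long time. Choose a recursive sequence of
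disjoint intervals $I_j$ with $|I_j|=j+1$ and $\min I_j\geq u(2^j)$.

Let ${\cal F}_n$ be the finite partition of $\seqs$ according to
$\Phi(X)\rs n$ and the bits of $X$ in $I_0,\ldots,I_{n-1}$. Let
$\frac12+d_n(X)$ be the conditional probability, given ${\cal F}_n$,
that $\Phi(X)[n]=1$. The intervals $I_j$ with $2^j\geq n$ lie beyond
$X\rs u(n)$. So $d_n$ depends only on $\Phi(X)\rs n$ and on the bits in
those $I_j$ with $2^j<n$. For the same reason, the bits in $I_n$ are
independent of ${\cal F}_n$ and $\Phi(X)[n]$ together. Read them as a
binary fraction $t_n\in[0,1)$.

Let $b_n$ be the more probable value of $\Phi(X)[n]$ given
${\cal F}_n$, with $b_n=1$ in case of a tie. Its probability is
$q_n=\frac12+|d_n|$. Define a total functional $\Psi$ by
\[
\Psi(X)[n]=\left\{\begin{array}{ll}
1-b_n&\mbox{if $\Phi(X)[n]=b_n$ and $t_n\geq1/(2q_n)$,}\\[2pt]
\Phi(X)[n]&\mbox{otherwise.}\end{array}\right.
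\]
Given ${\cal F}_n$, the probability that $\Psi(X)[n]=b_n$ lies between
$\frac12$ and $\frac12+2^{-n-1}$, and the probability that
$\Psi(X)[n]\neq\Phi(X)[n]$ is at most $|d_n|$. Since ${\cal F}_n$
determines $\Psi(X)\rs n$, the probability that $\Psi(X)$ extends a
string $\sigma$ is at most
$2^{-|\sigma|}\prod_n(1+2^{-n})<5\cdot2^{-|\sigma|}$. A Martin-L\"of
test covering $C'=\Psi(A)$ would therefore pull back to one covering
$A$, so $C'$ is algorithmically random.

Let $c_n$ be the indicator of $\Psi(X)[n]\neq\Phi(X)[n]$. Both
$c_n-\mathbf{E}[c_n\mid{\cal F}_n]$ and $d_n(2\Phi(X)[n]-1)-2d_n^2$ are
martingale differences bounded by $1$. Their values are rationals
computed from finitely many bits of $X$. By Azuma's inequality with
$t=N^{2/3}$ and Solovay's criterion, their sums over $n<N$ are $o(N)$
at $X=A$. Evaluating at $A$ from now on, we have
\begin{align}
\sum_{n<N}c_n&\leq\sum_{n<N}|d_n|+o(N),\label{changes}\\
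\sum_{n<N}d_n(2C[n]-1)&=2\sum_{n<N}d_n^2+o(N).\label{gain}
\end{align}
Put $M_N=\prod_{n<N}(1+d_n(2C[n]-1))$. As $\ln(1+x)\geq x-x^2$ for
$|x|\leq\frac12$, equation (\ref{gain}) gives
$\ln M_N\geq\sum_{n<N}d_n^2-o(N)$.

Suppose we are given $N$ and the $O(\log^2N)$ bits of $A$ in the
intervals $I_j$ with $2^j<N$. For any string $\sigma$ of length $N$ we
can then compute the values $d_n(\sigma)$ which result from putting
$\sigma\rs n$ in place of $C\rs n$, taking $0$ if the conditioning
event is empty. The numbers
$2^{-N}\prod_{n<N}(1+d_n(\sigma)(2\sigma[n]-1))$ form a probability
distribution on these strings. Hence
\[
K(C\rs N)\leq N-\log_2M_N+O(\log^2N).
\]
Since $C$ has dimension one, it follows that $\sum_{n<N}d_n^2=o(N)$. By
the Cauchy-Schwarz inequality and (\ref{changes}), $C'\approx C$.
\end{proof}

The second lemma turns a reduction into an automorphism. The
information that the reduction discards is appended to its output very
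slowly. Later output bits may then fail to be independent of what has
been appended, and we repair this by changing a few of them.

\begin{lemma}\label{factor_lm}
Let $A$ and $C$ be algorithmically random, with $C\ttleq A$. There are
a recursive automorphism $h$ and an infinite recursive set $Z$ such
that $h(A)/Z\approx C$.
\end{lemma}

\begin{proof}
Let $C=\Phi(A)$ with $\Phi$ total, and let $\nu(\sigma)$ be the
probability that $\Phi(X)$ extends $\sigma$. The recursive martingale
$2^{|\sigma|}\nu(\sigma)$ is bounded along the random sequence $C$. Fix
$c\in\NN$ with $\nu(C\rs n)\leq2^{c-n}$ for all $n$. The construction
has a parameter $r\in\NN$, to be chosen at the end. Put
\[
\ell_k=(k+1)^3,\quad r_k=2k+r+1,\quad
n_k=\sum_{j<k}\ell_j,\quad e_k=\sum_{j<k}r_j ,
\]
and let $t_k$ be the least natural number with
$t_k^2\geq\ell_k(c+e_{k+1}+r_k)$. The {\em $k$th block\/} of a sequence
consists of its bits in $[n_k,n_{k+1})$.

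We build partitions ${\cal P}_k$ of $\seqs$ into $2^{n_k+e_k}$ clopen
{\em cells\/} of equal measure, starting with the trivial partition
${\cal P}_0$. At stage $k$ each cell of ${\cal P}_k$ is divided into
$2^{\ell_k+r_k}$ children. The children are labeled bijectively by the
pairs $(w,s)\in\{0,1\}^{\ell_k}\times\{0,1\}^{r_k}$. If the successive
cells containing $X$ have labels $(w_0,s_0),(w_1,s_1),\ldots$, we set
\[
h(X)=w_0s_0w_1s_1\cdots .
\]
Then $h$ is a total functional which preserves $\Pr$. Let $Z$ be the
set of positions occupied by the words $w_k$.

{\bf Dividing a cell.} The {\em color\/} of $X$ at stage $k$ is the
pair consisting of $X\rs(k+1)$ and the $k$th block of $\Phi(X)$. Write
the cell as a union of basic intervals, given by strings of one length
that is at least $n_{k+1}+e_{k+1}$ and determines the color. Sort these
by color and cut the list into $2^{\ell_k+r_k}$ equal parts, which are
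the children. Call a child {\em mixed\/} if it contains more than one
color. There are at most $2^{\ell_k+k+1}$ colors, and so at most that
many mixed children. The mixed cells of ${\cal P}_{k+1}$ thus have
total measure at most $2^{k+1-r_k}=2^{-k-r}$.

By the Borel-Cantelli lemma, almost every $X$ lies in only finitely
many mixed cells. Two such sequences with the same image under $h$ have
the same color at all late stages, and so are equal. Thus $h$ is a
recursive automorphism for any effective choice of labels.

{\bf Labeling the children.} If neither a cell of ${\cal P}_{k+1}$ nor
any of its ancestors is mixed, then $\Phi(X)\rs n_{k+1}$ has a constant
value $\sigma$ on it. Call such a cell {\em light\/} if
$\nu(\sigma)\leq2^{c-n_{k+1}}$, and call the $k$th block of $\sigma$
its {\em word\/}. Fix a cell of ${\cal P}_k$. Its light children agree
on $\sigma\rs n_k$, and each has measure $2^{-n_{k+1}-e_{k+1}}$. So at
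most $2^{c+e_{k+1}}$ of them have any one word.

Join a light child to the label $(w,s)$ if its word is within Hamming
distance $t_k$ of $w$. We check Hall's condition with defect
$2^{\ell_k}$. Take any $j\geq1$ light children and let
$S\subseteq\{0,1\}^{\ell_k}$ be the set of their words. If
$\Pr(S)\leq2^{-c-e_{k+1}}$, then $j\leq2^{c+e_{k+1}}|S|\leq2^{\ell_k}$
and there is nothing to prove. Otherwise, by (\ref{conc}) and the
choice of $t_k$, the words at distance more than $t_k$ from $S$ have
measure at most $2^{-r_k}$. The number of neighboring labels is then at
least
\[
(1-2^{-r_k})2^{\ell_k+r_k}\geq j-2^{\ell_k}.
\]
So we can find a matching which covers all but at most $2^{\ell_k}$
light children. Extend it to a labeling of all the children. The
unmatched light cells of ${\cal P}_{k+1}$ have total measure at most
$2^{-r_k}\leq2^{-k-r}$.

{\bf Choosing $r$.} Let ${\cal V}_r$ be the union, over all stages, of
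the mixed cells and the unmatched light cells. It is a
$\Sigma^0_1$-class, uniformly in $r$, of measure at most $2^{2-r}$.
Choose $r$ with $A\notin{\cal V}_r$. No cell containing $A$ is mixed,
so by the choice of $c$ every such cell is light, and therefore
matched. The $k$th blocks of $h(A)/Z$ and $C$ thus differ in at most
$t_k$ places. Since $e_k=O(k^2)$, we have $t_k=O(k^{5/2})=o(\ell_k)$.
As also $\ell_k=o(n_k)$, it follows that $h(A)/Z\approx C$.
\end{proof}

\begin{proofof}{Proof of Theorem \ref{tt_thm}}
Clearly (ii) implies (i). Assume (i). By Lemma \ref{basic_lm}, $B'$ is
the image of $A$ under a total measure-preserving functional. So
$B'\ttleq A$, and $B'$ is algorithmically random. Then $B'$, and hence
$B$, has dimension one, which gives (iii).

Assume (iii). Then $C$ has dimension one, and by Lemma \ref{dim_lm} we
may suppose that it is algorithmically random. Lemma \ref{factor_lm}
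gives $h$ and $Z$ with $h(A)/Z\approx B$. By Theorem \ref{point_thm}
and the remark following it, $h(A)/Z$ is obtained from $A$ by seven
total bounded selections.
\end{proofof}

If $A$ has hyperimmune-free degree, as some algorithmically random
sequences do, then every sequence recursive in $A$ is truth-table
reducible to $A$. An infinite sequence selected from a random one by a
partial rule is still random \cite[Theorem 4.2]{Kautz}. For such $A$,
therefore, Theorem \ref{tt_thm} holds with arbitrary place selections
in (i) and with Turing reducibility in (iii). We do not know whether
this is so for every random $A$. We also do not know the least number
of rearrangements that suffices in Theorem \ref{main_thm}; for the fair
coin it lies between three and seven.

\begin{thebibliography}{99}

\bibitem{BCKLS}
H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff and F. Speelman.
Computing with a full memory: catalytic space.
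In {\em Proc.\ 46th ACM Symposium on Theory of Computing}, 857--866,
2014.

\bibitem{Church}
A. Church. On the concept of a random sequence.
{\em Bull.\ Amer.\ Math.\ Soc.} 46:130--135, 1940.

\bibitem{Clos}
C. Clos. A study of non-blocking switching networks.
{\em Bell System Tech.\ J.} 32:406--424, 1953.

\bibitem{DH}
R. G. Downey and D. R. Hirschfeldt.
{\em Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{FT}
E. Fredkin and T. Toffoli. Conservative logic.
{\em Internat.\ J. Theoret.\ Phys.} 21:219--253, 1982.

\bibitem{GMSW}
N. Greenberg, J. S. Miller, A. Shen and L. B. Westrick.
Dimension 1 sequences are close to randoms.
{\em Theoret.\ Comput.\ Sci.} 705:99--112, 2018.

\bibitem{Kautz}
S. M. Kautz. Independence properties of algorithmically random
sequences. Manuscript, 1995; arXiv:cs/0301013.

\bibitem{Kechris}
A. S. Kechris. {\em Classical Descriptive Set Theory}. Springer, 1995.

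\bibitem{Kolmogorov}
A. N. Kolmogorov. On tables of random numbers.
{\em Sankhy\=a Ser.\ A} 25:369--376, 1963.

\bibitem{vL}
M. van Lambalgen. The axiomatization of randomness.
{\em J. Symbolic Logic} 55:1143--1167, 1990.

\bibitem{LiuMeng}
C. Liu and B. Meng. Separating Kolmogorov-Loveland randomness from
Martin-L\"of randomness. arXiv:2611.31004, 2026.

\bibitem{LP}
L. Lov\'asz and M. D. Plummer. {\em Matching Theory}.
North-Holland, 1986.

\bibitem{Loveland}
D. Loveland. A new interpretation of the von Mises' concept of random
sequence. {\em Z. Math.\ Logik Grundlagen Math.} 12:279--294, 1966.

\bibitem{MartinLof}
P. Martin-L\"of. The definition of random sequences.
{\em Information and Control} 9:602--619, 1966.

\bibitem{Marton}
K. Marton. A simple proof of the blowing-up lemma.
{\em IEEE Trans.\ Inform.\ Theory} 32:445--446, 1986.

\bibitem{McDiarmid}
C. McDiarmid. On the method of bounded differences.
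In {\em Surveys in Combinatorics}, 148--188.
Cambridge University Press, 1989.

\bibitem{Merkle}
W. Merkle. The Kolmogorov-Loveland stochastic sequences are not closed
under selecting subsequences.
{\em J. Symbolic Logic} 68:1362--1376, 2003.

\bibitem{MSTWY}
W. Merkle, F. Stephan, J. Teutsch, W. Wang and Y. Yang.
Selection by recursively enumerable sets.
In {\em Theory and Applications of Models of Computation}.
Springer, 2013.

\bibitem{vonMises}
R. von Mises. Grundlagen der Wahrscheinlichkeitsrechnung.
{\em Math.\ Z.} 5:52--99, 1919.

\bibitem{Petrovic}
T. Petrovi\'c. A universal pair of 1/2-betting strategies.
{\em Information and Computation} 281, 2021.

\bibitem{Schnorr}
C. P. Schnorr. {\em Zuf\"alligkeit und Wahrscheinlichkeit}.
Lecture Notes in Mathematics 218. Springer, 1971.

\end{thebibliography}

\end{document}
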